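\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Spanning trees decide the two-graphs Moran process\\ on regular expanders of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis, residents and mutants occupy the same $n$ nodes but send their offspring along different graphs. We ask whether one number, computed from each graph separately, predicts the winner. For undirected regular expanders of degree at least $n^{1/2+\delta}$ we show that, asymptotically, it does. The number is $\tau$, the count of spanning trees divided by the $(n-1)$-th power of the degree.

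We first determine the fixation probability for every pair of such graphs. If the types have equal fitness and weight matrices $W_R$ and $W_M$, it is
\[
(1+o(1))\,\frac{\tau(W_M)}{n\int_0^1\tau\big((1-x)W_M+xW_R\big)\,dx},
\]
where $\tau(W)$ is the weighted count of spanning trees. The formula extends to fitness differences of the order of the inverse degree, and it has a version for isothermal digraphs.

We then apply it to the game in which each type chooses a graph. Within the class above, and at equal fitness, the fixation probabilities of two graphs against each other are asymptotically in the ratio of their values of $\tau$. The clique can fall short of the mutants' best response by an arbitrarily large factor. Finally, no such ranking exists for digraphs: we give three isomorphic dense regular digraphs that beat one another cyclically.
\end{abstract}

\section{Introduction}

The Moran process \cite{M58} describes two types competing in a population of fixed size. Lieberman, Hauert and Nowak \cite{L05} placed it on a graph. Their Isothermal Theorem implies that all connected regular graphs of a given order have the same fixation probability. Melissourgos et al.\ \cite{MNRS} gave each type its own graph and regarded the choice of a graph as a strategy in a game. By their Generalized Isothermal Theorem, structure remains irrelevant when the two weight matrices are doubly stochastic and have the same symmetric part. Two different undirected regular graphs never meet the second condition, and between them structure can matter even at equal fitness.

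Say that $H$ \emph{beats} $G$ if, at equal fitness, a single individual using $H$ is more likely to take over a population using $G$ than the other way round. Both probabilities depend on how the graphs overlap. So there is no evident reason why this relation should be transitive, or why it should survive a relabelling of the nodes of one graph. Our question is the following.
\begin{quote}
\emph{Is there one number, computed from each regular graph separately, that tells which of two graphs beats the other?}
\end{quote}
For undirected regular expanders of degree at least $n^{1/2+\delta}$, and up to asymptotic ties, the normalized number of spanning trees does this. We deduce it from an asymptotically exact formula for the fixation probability.

\medskip
\noindent\textbf{A motivating example.} A population lives on two equal islands. Residents always send their offspring to the other island, so their graph is $K_{n/2,n/2}$. Mutants have the same fitness and use a random-like regular graph of degree $0.6n$. An offspring is wasted when it lands on its own type, and one might expect the better connected mutants to waste fewer. Yet $n\tau$ is $2$ for the residents and tends to $e^{2/3}\approx1.95$ for the mutants. For large $n$, therefore, the sparser graph beats the denser one.

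\section{Definitions}

Let $V$ be a set of $n$ nodes. We identify a graph on $V$ with its \emph{weight matrix} $W=[w_{uv}]$, which is nonnegative with row sums $1$. Loops are allowed. An unweighted regular graph of degree $D$ has weight $1/D$ on each edge. We call a graph \emph{isothermal} if $W$ is doubly stochastic, and \emph{undirected} if $W$ is symmetric. As in \cite{MNRS}, $K_n$ is the clique, and for even $d$ the circulant $CId$ joins nodes of the $n$-cycle that are at distance at most $d/2$.

Each node holds a \emph{resident}, of fitness $1$, or a \emph{mutant}, of fitness $r$. The types have graphs $G_R,G_M$ with weight matrices $W_R,W_M$. In each step a node $u$ is chosen with probability proportional to fitness. It copies its type to $v$ with probability $w^R_{uv}$ or $w^M_{uv}$, according to that type. We write $f^{\{v\}}(G_R,G_M;r)$ for the probability that a single mutant at $v$ takes over $V$. The \emph{fixation probability} $f(G_R,G_M;r)$ is its average over $v$. The resident graph is always listed first, and we omit $r$ when $r=1$.

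Fix constants $\delta\in(0,1/2)$ and $\gamma,K>0$, and let $n^{1/2+\delta}\le d\le n$. A graph is \emph{admissible} if it is isothermal, its weights are at most $1/d$, and
\[
\ip{y}{Wy}\le(1-\gamma)\|y\|^2\qquad\text{for all }y\perp\one .
\]
Here $\one$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Every undirected regular graph of degree at least $d$ whose weight matrix has second largest eigenvalue at most $1-\gamma$ is admissible. It may be bipartite.

For symmetric $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, the \emph{tree weight} is
\begin{equation}\label{eq:tau}
\tau(W)=\sum_{\text{spanning trees }\mathcal T}\ \prod_{uv\in\mathcal T}w_{uv}=\frac1n\prod_{j=2}^n(1-\lambda_j).
\end{equation}
The second equality is Kirchhoff's Matrix-Tree Theorem. For an unweighted $D$-regular graph, $\tau$ is the number of spanning trees divided by $D^{n-1}$.

We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le(\ln n)^CY$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on $\delta,\gamma,K$. In a lemma they may also depend on the constants in its hypotheses. The matrix with all entries $1/n$ is $J$, and $\Pi=I-J$. The coordinatewise product of vectors is denoted by $\circ$.

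\section{Our Results}

In Section~\ref{sec:main} we find the fixation probability of any two admissible graphs, for $|r-1|\le K/d$, with relative error $\tO(n/d^2)=o(1)$ (Theorem~\ref{thm:main}). The graphs may have different degrees and need not resemble each other. For undirected graphs the answer is a formula in tree weights (Theorem~\ref{thm:tree}).

In Section~\ref{sec:game} we turn to the game of \cite{MNRS}. For undirected admissible $G,H$, Theorem~\ref{thm:rank} gives
\[
\frac{f(G,H)}{f(H,G)}\sim\frac{\tau(H)}{\tau(G)},\qquad f(G,H)\,f(H,G)\le\frac{1+o(1)}{n^2}.
\]
We then treat three contests at equal fitness. We find the limiting constants for $K_{n/2,n/2}$ against $K_n$ (Corollary~\ref{cor:bip}). We show that against suitable dense circulants, another circulant outperforms the clique by an arbitrarily large factor (Theorem~\ref{thm:circ}). We exhibit a cycle of three admissible digraphs (Theorem~\ref{thm:rps}). Lastly, we show that the ratio law holds to second order around every undirected vertex-transitive graph, of any size and degree (Theorem~\ref{thm:vt}).

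\section{Previous Work}

Besides their isothermal theorem, Melissourgos et al.\ \cite{MNRS} bound the fixation probability when one graph is complete. Following the sampling method of \cite{D14}, they give an approximation scheme when the mutant graph is complete and $r$ is large enough. They conjecture that the clique is a dominant strategy for the mutants.

The closest work is by Tkadlec, Kaveh, Chatterjee and Nowak \cite{TKCN}, who study $r=1$. We quote their preprint. They prove $nf(K_n,K_{n/2,n/2})>0.58$, and find numerically that this quantity is about $0.82$, and about $1.11$ with the roles exchanged. We show that the limits are $2/(2e-3)$ and $e/(2e-3)$. They also observe that the clique is not always a best response: against the star on six nodes it achieves about $0.641$, while another graph achieves about $0.643$. We know of no earlier formula for a general class of pairs beyond the isothermal theorems, and of no earlier link between this process and spanning tree counts.

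The underlying mechanism is known. Competition among relatives favours dispersal \cite{HM}, and demographic noise can favour the faster of two diffusing species \cite{WSD,PB}. Reductions to one slow variable are used for island models \cite{CM} and are justified in fixed dimension by \cite{K91}. For voter models on a single large graph see \cite{CCC}. Our correction to the number of mutants is a perturbed test function in the sense of \cite{PSV}. The additional difficulties here are that the number of fast variables grows with $n$, and that we need a small relative error for a probability that may be smaller than any power of $1/n$. Theorem~\ref{thm:vt} uses the standard weak-selection calculation, as in \cite{A17}.

\section{The Fixation Probability of Two Isothermal Graphs}\label{sec:main}

Let $G_R,G_M$ be admissible. For $x\in[0,1]$ put
\[
A=W_M^{\top},\quad B=W_R^{\top},\quad \Delta=B-A,\quad P_x=(1-x)A+xB,\quad L_x=I-P_x .
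\]
The matrix $E_t=\Pi e^{-tL_x}$ has operator norm at most $e^{-\gamma t}$. We may therefore define
\begin{equation}\label{eq:s}
C_x=2\int_0^\infty E_tE_t^{\top}dt,\qquad s(x)=\tr(\Delta C_x).
\end{equation}
Note that $C_x$ is symmetric and $L_xC_x+C_xL_x^{\top}=2\Pi$.

\begin{thm}\label{thm:main}
If $G_R,G_M$ are admissible and $|r-1|\le K/d$, then for every $v\in V$,
\[
f^{\{v\}}(G_R,G_M;r)=\frac{1+\tO(n/d^2)}{n\int_0^1r^{-nx}\exp\big(-\int_0^xs(a)\,da\big)\,dx}.
\]
\end{thm}

Under the conditions of the Generalized Isothermal Theorem, $\Delta$ is antisymmetric. Then $s=0$ and we recover the asymptotics of $(1-r^{-1})/(1-r^{-n})$. For undirected graphs we obtain the following.

\begin{thm}[Spanning tree formula]\label{thm:tree}
If $G_R,G_M$ are undirected and admissible and $|r-1|\le K/d$, then
\[
f(G_R,G_M;r)=\big(1+\tO(n/d^2)\big)\,\frac{\tau(W_M)}{n\int_0^1r^{-nx}\,\tau\big((1-x)W_M+xW_R\big)\,dx}.
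\]
\end{thm}

\begin{proof}
Here $L_x$ is symmetric, so $C_x$ is its inverse on $\one^\perp$. Since $\frac{d}{dx}L_x=-\Delta$, Jacobi's formula and \eqref{eq:tau} give $s(x)=-\frac{d}{dx}\ln\tau(P_x)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $r=1$ the integrand is a polynomial that can be interpolated from $n$ determinants. For rational weights the estimate can thus be computed in deterministic polynomial time, however small $f$ is.

The rest of this section proves Theorem~\ref{thm:main}. We take $n$ large and put
\[
\lambda=n/d,\qquad \eps=\sqrt n/d\le n^{-\delta},\qquad\text{so that}\quad d\eps^2=\lambda,\quad 1/d\le\eps^2 .
\]

\noindent\textbf{Transition rates.} Let each individual reproduce in continuous time at a rate equal to its fitness. This does not change the fixation probability. The \emph{drift} of a quantity is its expected instantaneous rate of change. A state is the indicator $\xi\in\{0,1\}^V$ of the mutant set, and we associate with it
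\[
k=\textstyle\sum_v\xi_v,\quad x=k/n,\quad y=\Pi\xi=\xi-x\one,\quad \sigma=\|y\|^2=nx(1-x),\quad \kappa=\min\{k,n-k\}.
\]
Thus $\kappa/2\le\sigma\le\kappa$. A \emph{flip} of $v$ leads to the state $\xi^v=\xi+\eta_ve_v$, where $\eta_v=1-2\xi_v$ and $e_v$ is the unit vector at $v$. It occurs at rate $c_v=ru^+_v+u^-_v\le2$, where
\begin{equation}\label{eq:u}
u^+_v=(1-x-y_v)\big(x+(Ay)_v\big),\qquad u^-_v=(x+y_v)\big(1-x-(By)_v\big).
\end{equation}
The drift of $\xi_v$ is $b_v=\eta_vc_v=ru_v^+-u_v^-$. Expanding \eqref{eq:u} gives
\begin{equation}\label{eq:b}
b=-L_xy+y\circ\Delta y+(r-1)u^+,\qquad \ip{\one}{u^+}=\sigma-\ip{y}{Ay},\qquad \ip{\one}{u^-}=\sigma-\ip{y}{By}.
\end{equation}

For $r=1$ the drift of $k$ is $\ip{y}{\Delta y}$, which depends on where the mutants are. We will add to $k$ a polynomial in $y$ so that the drift of the sum depends almost only on $x$. We first describe the polynomials that occur and show that they stay small.

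\subsection{Flat forms}

Call a matrix \emph{spread} if it is doubly stochastic with entries at most $1/d$. The matrices $A$, $B$, $J$ and the positive powers of $P_x$ are spread.

Take a finite tree with $j\ge1$ distinct marked points, and put a spread matrix on each edge, oriented arbitrarily. Give a map from the points of the tree to $V$ the product of the corresponding matrix entries as its weight. Summing over the maps that send the marked points to $v_1,\dots,v_j$ defines a \emph{tree array} $\Theta(v_1,\dots,v_j)$ of order $j$.

For $F:V^j\to\mathbb R$, let $\|F\|_\flat$ be the infimum of those $c$ for which $|F|$ is entrywise at most $c$ times a convex combination of tree arrays. This is a norm. We call $F$ \emph{flat} if $\|F\|_\flat\lesssim1$. Orders will always be bounded in terms of $\delta$. We also regard $F$ as a multilinear function of $j$ vectors, and call the polynomial $F(y)=F(y,\dots,y)$ a \emph{flat form} of order $j$.

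\begin{lem}\label{lem:flat}
Let $F$ and $H$ be flat arrays, with $F$ of order $j$.
\begin{enumerate}
\item[(a)] If $i\ge1$ indices are fixed, the sum of $|F|$ over the others is $\lesssim d^{1-i}$. If $j\ge2$, then $F$, viewed as a $V^{j-1}\times V$ matrix, has operator norm $\lesssim d^{1-j/2}$.
\item[(b)] Permuting indices preserves flatness. The array $F(v,\mathbf a)H(v,\mathbf b)$, indexed by $(v,\mathbf a,\mathbf b)$, is flat. If $j\ge2$, the arrays $\sum_vF(v,\mathbf a)$ and $d\cdot F(v,v,\mathbf a)$ are flat.
\item[(c)] Suppose $|N|$ is entrywise at most $c$ times a convex combination of $I$ and spread matrices. Then applying $N$ to one argument of $F$ multiplies $\|F\|_\flat$ by at most $c$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In a tree array, delete $i-1$ edges so that each component contains one fixed point. Each deleted factor is at most $1/d$. Summing over the other points, starting from the leaves, then gives $1$. Hence the row and column sums of the matrix $|F|$ are $\lesssim d^{2-j}$ and $\lesssim1$. The operator norm is at most the geometric mean of these two bounds.

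(b) The three operations glue two trees at a marked point, unmark a point, and identify two marked points. The last one creates a single cycle, and deleting one of its edges gains a factor $1/d$.

(c) Applying a spread matrix attaches a new leaf to a marked point and moves the mark to that leaf.
\end{proof}

A form is \emph{centred} if $F(y)=F(\Pi y)$ for all $y$. A family of forms indexed by $x\in[0,1]$ is \emph{smooth} if it and its first three derivatives in $x$ are flat, uniformly in $x$.

\begin{lem}\label{lem:solve}
If $H$ is a flat form, then $F(y)=(\mathcal R_xH)(y):=\int_0^\infty H(E_ty)\,dt$ is a centred flat form of the same order, and $\ip{\nabla F(y)}{L_xy}=H(\Pi y)$. If a family $H_x$ is smooth, so is $\mathcal R_xH_x$.
\end{lem}

\begin{proof}
We have $E_t=e^{-t}\sum_{l\ge0}t^lP_x^l/l!-J$, and also $|E_t|\le ne^{-\gamma t}J$ entrywise. If $H$ has order $j$, Lemma~\ref{lem:flat}(c) gives
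\[
\|F\|_\flat\le\|H\|_\flat\int_0^\infty\min\{2,ne^{-\gamma t}\}^jdt\lesssim1 .
\]
The identity follows by differentiating $F(e^{-tL_x}y)$ at $t=0$. It shows that, on the finite-dimensional space of centred forms of order $j$, the map $\mathcal R_x$ is the inverse of $\mathcal D_x:F\mapsto\ip{\nabla F}{L_xy}$. The map $\mathcal D_x$ is affine in $x$, and its derivative $\mathcal D':F\mapsto-\ip{\nabla F}{\Delta y}$ preserves flatness. We may replace $H_x(y)$ by $H_x(\Pi y)$, so the last claim follows from $\frac{d}{dx}\mathcal R_x=-\mathcal R_x\mathcal D'\mathcal R_x$.
\end{proof}

\subsection{Flat forms stay small}

Start the process from a single mutant. Let $\Lambda$ satisfy $\lambda\ln^2n\le\Lambda\lesssim\lambda$, and put $T=e^\Lambda$. A statement holds \emph{typically} if, outside an event of probability $n^{O(1)}e^{-\Lambda}$, it holds at all times $t\le T$. Polynomially many such statements may be combined.

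We separate the noise from the rest of the motion. Let $\omega_t\in\mathbb R^V$ start at $0$, jump by $\eta_ve_v$ when $v$ flips, and satisfy $\dot\omega=-\omega-b$ between flips.

\begin{lem}\label{lem:noise}
Let $F$ be a flat array of order $j$. Fix the values of $i$ indices, insert $\omega_t$ in $p$ other arguments, and let $X_t$ be the resulting vector, indexed by $V^{j-i-p}$. If $i\ge1$, or if $p\ge1$ and $j\ge2$, then typically
\[
\|X_t\|\lesssim\beta:=d^{1-(j+i)/2}\lambda^{p/2}.
\]
\end{lem}

\begin{proof}
We use induction on $p$. If $p=0$, then $i\ge1$, and Lemma~\ref{lem:flat}(a) gives $\|X\|^2\le\|X\|_\infty\|X\|_1\lesssim d^{1-j}d^{1-i}$.

Let $p\ge1$, and symmetrize $F$ in the $p$ arguments. A flip of $v$ changes $X$ by $h_v=\sum_{q=1}^ph_v^{(q)}$, where $h_v^{(q)}$ is $\binom pq\eta_v^q$ times the vector obtained by replacing $q$ copies of $\omega$ with $e_v$. Between flips, $\dot X=-pX-\sum_vc_vh_v^{(1)}$. So the drift of $X$ is $-pX+a$, where $a=\sum_vc_v\sum_{q\ge2}h_v^{(q)}$.

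The induction hypothesis for $(i+q,p-q)$ shows that typically $\|h_v^{(q)}\|\lesssim\beta n^{-q/2}$ for all $v$ and $q$. We also claim that typically $\sum_v\ip{h_v^{(1)}}{e}^2\lesssim\beta^2/\lambda$ for all unit vectors $e$. If $i\ge1$ or $p\ge2$, the hypothesis for $(i,p-1)$ gives this bound even for $\sum_v\|h_v^{(1)}\|^2$. If $i=0$ and $p=1$, the claim is the operator norm bound in Lemma~\ref{lem:flat}(a).

After dividing $X$ by $\beta$ and by a suitable power of $\ln n$, we therefore have typically
\begin{equation}\label{eq:hyp}
\|a\|\le1,\qquad \|h_v\|\le n^{-1/2}\ \text{ for all }v,\qquad \sum_v\ip{h_v}{X}^2\le\|X\|^2/\lambda .
\end{equation}
Let $Y=\|X\|^2$. Stop at time $T$, or when \eqref{eq:hyp} fails, or when $Y\ge128\Lambda/\lambda$, whichever comes first. Before then, the drift of $Y$ is
\[
-2pY+2\ip{X}{a}+\sum_vc_v\|h_v\|^2\le3-Y .
\]
Its jumps $Y_v=2\ip{X}{h_v}+\|h_v\|^2$ satisfy $\sum_vc_vY_v^2\le16Y/\lambda+4/n$ and $\lambda|Y_v|\lesssim\lambda/\sqrt n=\eps$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the drift of $e^{\lambda Y/32}$ is at most
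\[
\frac{\lambda}{32}\,e^{\lambda Y/32}\Big(4-\frac Y2\Big)\le e^\lambda .
\]
By Markov's inequality, the probability that $Y\ge128\Lambda/\lambda$ when we stop is at most $(1+Te^\lambda)e^{-4\Lambda}\le e^{-\Lambda}$. As $\Lambda/\lambda\lesssim1$, this completes the induction.
\end{proof}

\begin{lem}\label{lem:small}
If $F$ is a flat form of order $j\ge2$, then typically $|F(y_t)|\lesssim d\eps^j$. In particular, typically $|F(y_t)|\lesssim\lambda$.
\end{lem}

\begin{proof}
Let $z=\Pi(\xi-\omega)$. This process is continuous, and $y=\Pi(\omega+z)$. For any flat array $H$ of order $j\ge2$, the following holds typically. Whenever $\rho\ge\max\{\|z\|,\sqrt\lambda\}$,
\begin{equation}\label{eq:rho}
|H(y,\dots,y)|\lesssim d^{1-j/2}\rho^j,\qquad \|H(y,\dots,y,\cdot)\|\lesssim d^{1-j/2}\rho^{j-1}.
\end{equation}
To see this, absorb $\Pi$ into $H$ by Lemma~\ref{lem:flat}(c) and expand in $\omega$ and $z$. Terms containing $\omega$ are bounded by Lemma~\ref{lem:noise} with $i=0$ and the Cauchy--Schwarz inequality. The remaining term is bounded by the operator norm in Lemma~\ref{lem:flat}(a). Since $d^{1-j/2}\lambda^{j/2}=d\eps^j$, it suffices to prove that typically $\|z\|\lesssim\sqrt\lambda$.

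Put $g=y\circ\Delta y+(r-1)u^+$, and note that $\|(r-1)u^+\|\le K\eps\le1$. By \eqref{eq:b},
\[
\dot z=\Pi(\omega+b)=-L_xz+P_x\Pi\omega+\Pi g .
\]
Hence $z=z_1+z_2$, where $z_1,z_2\perp\one$ are defined by $z_1(0)=y_0$, $z_2(0)=0$ and
\[
\dot z_1=-L_xz_1+P_x(\Pi\omega+z_2),\qquad \dot z_2=-z_2+\Pi g .
\]
Consider the times up to the first one at which $\|z\|=\rho:=\sqrt{\lambda/\eps}$. The following bounds hold typically at all such times, for $N\in\{A,B\}$.

Lemma~\ref{lem:noise} gives $\|N\Pi\omega\|\lesssim\sqrt\lambda$. Applying \eqref{eq:rho} to the flat array $(N-J)_{av}\Delta_{vu}$ of order $3$ gives $\|N\Pi g\|\lesssim\rho^2/\sqrt d=\sqrt\lambda$. The equation for $z_2$ then gives $\|Nz_2\|\lesssim\sqrt\lambda$. We have $\ip{z_1}{L_xz_1}\ge\gamma\|z_1\|^2$ for every $x$, and $\|y_0\|\le1$, so the equation for $z_1$ gives $\|z_1\|\lesssim\sqrt\lambda$. Since $y=\Pi\omega+z_1+z_2$, it follows that $\|Ny\|\lesssim\sqrt\lambda$. Therefore $\|g\|\le\|\Delta y\|+1\lesssim\sqrt\lambda$, and so $\|z_2\|\lesssim\sqrt\lambda$.

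Thus $\|z\|\lesssim\sqrt\lambda$ at all these times. For large $n$ this bound is smaller than $\rho$. By continuity, $\|z\|$ typically does not reach $\rho$, and the bound holds until time $T$.
\end{proof}

\subsection{A corrected number of mutants}

Put $\theta(x)=s(x)/n+\ln r$. In this subsection a prime denotes a derivative in $x$.

\begin{lem}\label{lem:Z}
We have $\theta,\theta'\lesssim1/d$. There are a function $Z$ on states and a set of \emph{good} states with the following properties. Typically the state is good. Every state satisfies $|Z-k|\lesssim\kappa^2/d$. Every good non-absorbing state satisfies $|Z-k|\lesssim\lambda$, and its increments $D_v=Z(\xi^v)-Z(\xi)$ satisfy $|D_v|\lesssim1$ and
\begin{equation}\label{eq:moments}
\sum_vc_vD_v=\sigma\theta(x)+\tO(\eps^2),\qquad \sum_vc_vD_v^2=2\sigma+\tO\big(\min\{\lambda,\kappa^2/d\}\big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Construction.} Let $m=\lceil1/\delta\rceil+1$, so that $d\eps^{m+1}\le\eps^2$. Treat $x$ and $y$ as independent variables and define
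\[
H_2=\ip{y}{\Delta y},\qquad F_j=\mathcal R_xH_j,\qquad H_{j+1}=\ip{\nabla F_j}{y\circ\Delta y}\qquad(2\le j\le m).
\]
By Lemmas~\ref{lem:flat} and~\ref{lem:solve}, these are smooth families whose orders are their subscripts. For $F=F_2+\dots+F_m$ and $y\perp\one$, telescoping gives
\begin{equation}\label{eq:tele}
\ip{\nabla F}{-L_xy+y\circ\Delta y}=-H_2+H_{m+1}.
\end{equation}

Write $\partial_v=\partial/\partial y_v$. By \eqref{eq:s}, $\sum_v\partial_v^2F_2=s(x)$. Each summand and its derivative in $x$ are $\lesssim1/d$, which proves the bounds on $\theta$ and $\theta'$. Expanding with \eqref{eq:u} and using Lemma~\ref{lem:flat}(b), we can write
\begin{equation}\label{eq:ito}
\frac12\sum_v(u^+_v+u^-_v)\,\partial_v^2F=x(1-x)s(x)+\frac{H_1+H_*}{d}.
\end{equation}
Here $H_1$ is a smooth family of order $1$, and $H_*$ is a sum of boundedly many flat forms of order at least $2$. The factor $1/d$ comes from the repeated index in $\partial_v^2$. Set
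\[
F_1=\frac1d\,\mathcal R_xH_1,\qquad Q_x=F_1+F,\qquad Z(\xi)=k+Q_{k/n}(\xi).
\]
Since $Q_x$ is centred, it can be evaluated at $\xi$, $y$ or $\xi-\one$ with the same result.

\emph{Bounds for all states.} For $\|y\|_\infty\le2$, Lemma~\ref{lem:flat}(a) gives
\begin{equation}\label{eq:det}
Q\lesssim n,\qquad F_1\lesssim\lambda,\qquad \partial_vF_1\lesssim1/d,\qquad \partial_v^iF\lesssim d^{1-i}\quad(i\ge1),
\end{equation}
and likewise for their first three derivatives in $x$. One of $\xi$ and $\xi-\one$ has only $\kappa$ nonzero entries. Evaluating there, and using Lemma~\ref{lem:flat}(a) with two fixed indices for the forms of order at least $2$, we get
\begin{equation}\label{eq:edge}
Q,\ \ip{y}{Ay},\ \ip{y}{By}\lesssim\kappa^2/d,\qquad \partial_vF\lesssim\kappa/d .
\end{equation}

\emph{Good states.} Each of
\begin{equation}\label{eq:list}
\begin{gathered}
\ip{y}{Ay},\quad\ip{y}{By},\quad F,\quad F',\quad F'',\quad H_*,\quad\|\nabla F\|^2,\\
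\ip{\nabla F}{u^\pm},\quad\ip{\nabla F'}{u^\pm},\quad d\,\ip{\nabla F_1}{y\circ\Delta y}
\end{gathered}
\end{equation}
is a sum of boundedly many flat forms of order at least $2$. For the terms with $u^\pm$, note that the constant part $x(1-x)\one$ of $u^\pm$ contributes nothing, because $F$ and $F'$ are centred. Apply Lemma~\ref{lem:small} to all these forms and to $H_{m+1}$, for each of the $n+1$ possible values of $x$. Call a state good if the resulting bounds hold at its own $x$ and $y$. Then typically the state is good. In a good state $H_{m+1}\lesssim\eps^2$, and everything in \eqref{eq:list} is $\lesssim\lambda$. In particular $Q,Q',Q''\lesssim\lambda$.

\emph{Increments.} Let $\xi$ be good and non-absorbing. Taylor's theorem and \eqref{eq:det} give
\begin{align*}
Q_x(\xi^v)-Q_x(\xi)&=\eta_v\partial_vQ+\tfrac12\partial_v^2F+\tO(d^{-2}),\\
Q_{x+\eta_v/n}(\xi^v)-Q_x(\xi^v)&=\frac{\eta_v}{n}Q'_x(\xi^v)+\frac1{2n^2}Q''_x(\xi^v)+\tO(n^{-2}).
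\end{align*}
Moreover $Q'_x(\xi^v)=Q'+\eta_v\partial_vF'+\tO(1/d)$ and $Q''_x(\xi^v)\lesssim\lambda$. Hence
\begin{equation}\label{eq:D}
D_v=\eta_v\Big(1+\frac{Q'}n+\partial_vQ\Big)+\frac12\partial_v^2F+\frac1n\partial_vF'+\tO(d^{-2}).
\end{equation}
Multiply by $c_v$ and sum over $v$. The error terms add up to $\tO(\eps^2)$. By \eqref{eq:b}, \eqref{eq:tele}, \eqref{eq:ito} and goodness, the other terms are as follows, each up to an error $\tO(\eps^2)$:
\begin{gather*}
(1+Q'/n)\ip{\one}{b}\approx H_2+\sigma\ln r,\qquad \ip{\nabla F}{b}\approx-H_2,\qquad \ip{\nabla F_1}{b}\approx-H_1/d,\\
\tfrac12\textstyle\sum_vc_v\partial_v^2F\approx x(1-x)s(x)+H_1/d,\qquad \tfrac1n\ip{\nabla F'}{c}\approx0 .
\end{gather*}
In the first we used $\ip{\one}{b}\lesssim\lambda$ and $\lambda^2/n=\eps^2$. The right-hand sides add up to $\sigma\theta(x)$, which proves the first estimate in \eqref{eq:moments}.

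For the second, \eqref{eq:D} gives $D_v=\eta_v(1+\partial_vF)+\tO(1/d)\lesssim1$, and \eqref{eq:b} gives
\[
\sum_vc_v=(1+r)\sigma-r\ip{y}{Ay}-\ip{y}{By}=O(\kappa).
\]
By goodness,
\[
\sum_vc_vD_v^2=\sum_vc_v+2\ip{\nabla F}{c}+O(\|\nabla F\|^2)+\tO(\lambda)=2\sigma+\tO(\lambda).
\]
On the other hand, \eqref{eq:edge} gives $D_v^2=1+\tO(\kappa/d)$ and $\sum_vc_v=2\sigma+\tO(\kappa^2/d)$. So the error is also $\tO(\kappa^2/d)$.
\end{proof}

\subsection{Proof of the formula}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Lambda=\lambda\ln^2n+4n\max|\theta|\lesssim\lambda$. Let $\nu=\eps^2(\ln n)^{C}$, for a constant $C$ chosen below. Define increasing functions $\phi_\pm$ on $[0,n]$ by $\phi_\pm(0)=0$ and
\[
\phi_\pm'(a)=\exp\Big(-\int_0^a\big(\theta(t/n)\pm\nu\chi(t)\big)dt\Big),\qquad \chi(t)=\frac1{1+t}+\frac1{1+n-t}.
\]
We show that $\phi_+(Z)$ is a supermartingale and $\phi_-(Z)$ a submartingale while the state is good.

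Let $\xi$ be good and non-absorbing. Each of the states $\xi$ and $\xi^v$ satisfies
\[
|Z-k|\lesssim\min\{\lambda,\kappa^2/d\}\le\eps\kappa
\]
with its own $k$ and $\kappa$, so its value of $Z$ lies in $[0,n]$. In the same way, \eqref{eq:moments} gives $\kappa/2\le\sum_vc_vD_v^2\le3\kappa$. By Taylor's theorem, the drift of $\phi_\pm(Z)$ divided by $\phi_\pm'(Z)$ equals
\begin{equation}\label{eq:taylor}
\sum_vc_vD_v-\frac12\sum_vc_vD_v^2\,\big(\theta(a_v/n)\pm\nu\chi(a_v)\big)\,\frac{\phi_\pm'(a_v)}{\phi_\pm'(Z)},
\end{equation}
for some $a_v$ between $Z$ and $Z+D_v$. On that interval $1/\kappa\lesssim\chi\lesssim1/\kappa$. Therefore
\[
\frac{\phi_\pm'(a_v)}{\phi_\pm'(Z)}=1+\tO\Big(\frac1d+\frac\nu\kappa\Big).
\]
Also $\theta(a_v/n)=\theta(x)+\tO(d^{-2})$, because $|a_v-k|\lesssim\lambda$.

By \eqref{eq:moments}, the first sum in \eqref{eq:taylor} cancels the part containing $\theta$, up to $\tO(\eps^2+\nu/d)=\tO(\eps^2)$. The part containing $\chi$ has sign $\mp$ and absolute value at least $\nu/(\ln n)^{O(1)}$. Neither logarithmic exponent depends on $C$, since $\nu\le n^{-\delta}$ for large $n$. So we can choose $C$ such that the drift of $\phi_+(Z)$ is at most $-\eps^2\phi_+'(Z)$ and the drift of $\phi_-(Z)$ is nonnegative.

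Let $t^*$ be the minimum of $T$ and the first time at which the state is absorbing or not good. The initial state has $Z_0=1+\tO(1/d)$, and $\int_0^n\nu\chi\lesssim\eps^2$. Consequently $\frac12e^{-\Lambda/4}\le\phi_\pm'\le2e^{\Lambda/4}$, and
\begin{equation}\label{eq:ends}
\phi_\pm(Z_0)=1+\tO(\eps^2),\qquad \phi_\pm(n)=\big(1+\tO(\eps^2)\big)\,n\int_0^1r^{-nx}\exp\Big(-\int_0^xs(a)\,da\Big)dx .
\end{equation}
The drift bound for $\phi_+$ gives $\mathbb E[t^*]=O(\eps^{-2}e^{\Lambda/4})$. By Markov's inequality and Lemma~\ref{lem:Z}, the process is absorbed at time $t^*$ except with probability $n^{O(1)}e^{-3\Lambda/4}$. We have $Z=0$ at extinction and $Z=n$ at fixation, and $0\le\phi_\pm\le2ne^{\Lambda/4}$. Hence
\[
\mathbb E[\phi_\pm(Z_{t^*})]=f^{\{v\}}\phi_\pm(n)+O\big(n^{O(1)}e^{-\Lambda/2}\big)=f^{\{v\}}\phi_\pm(n)+O(\eps^2).
\]
Optional stopping now gives $f^{\{v\}}\phi_+(n)\le1+\tO(\eps^2)$ and $f^{\{v\}}\phi_-(n)\ge1-\tO(\eps^2)$. With \eqref{eq:ends}, this proves the theorem.
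\end{proof}

\section{A Strategic Game View}\label{sec:game}

In the game of \cite{MNRS} each type chooses a graph, the mutants receive $f$, and the residents receive $1-f$. We begin with the answer to the question of the introduction.

\begin{thm}\label{thm:rank}
If $G,H$ are undirected and admissible and $|r-1|\le K/d$, then
\[
\frac{f(G,H;r)}{f(H,G;1/r)}=\big(1+\tO(n/d^2)\big)\,r^n\,\frac{\tau(H)}{\tau(G)},\qquad f(G,H;r)\,f(H,G;1/r)\le\frac{1+\tO(n/d^2)}{n^2}.
\]
\end{thm}

\begin{proof}
Let $g(x)=r^{-nx}\tau((1-x)W_H+xW_G)$. Apply Theorem~\ref{thm:tree}, with $2K$ in place of $K$, to both processes, and substitute $1-x$ for $x$ in the second. Up to factors $1+\tO(n/d^2)$, the two probabilities are $g(0)/(n\int_0^1g)$ and $g(1)/(n\int_0^1g)$. This gives the ratio. Since $\ln\det$ is concave on positive definite matrices, $\ln g$ is concave. Hence $\int_0^1g\ge\exp\int_0^1\ln g\ge\sqrt{g(0)g(1)}$, which gives the product bound.
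\end{proof}

The overlap of the two graphs thus affects each fixation probability but cancels from their ratio. At equal fitness, the two graphs cannot both exceed the neutral value $1/n$ by a fixed factor.

The theorem also converts structure into fitness. Mutants using $H$ break even asymptotically against $G$ at $r=(\tau(G)/\tau(H))^{1/n}$. This value lies in the permitted range if $K$ is large enough in terms of $\gamma$, because \eqref{eq:tau} gives $\ln(n\tau(W))=O(1+\tr W+\tr W^2)=O(n/d)$.

\subsection{Complete Bipartite Graph vs Clique}

\begin{corollary}\label{cor:bip}
As $n\to\infty$ through even values,
\[
nf(K_n,K_{n/2,n/2})\to\frac2{2e-3}=0.8208\ldots,\qquad nf(K_{n/2,n/2},K_n)\to\frac e{2e-3}=1.1156\ldots
\]
\end{corollary}

\begin{proof}
Let $G_M=K_n$ and $G_R=K_{n/2,n/2}$. On $\one^\perp$, the matrix $L_x$ has the eigenvalue $1+\frac{1-x}{n-1}$ with multiplicity $n-2$, and the eigenvalue $1+x+\frac{1-x}{n-1}$ once. So $n\tau(P_x)\to(1+x)e^{1-x}$ uniformly. This function has integral $2e-3$ and endpoint values $e$ and $2$. Apply Theorem~\ref{thm:tree}.
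\end{proof}

For the example in the introduction, take a loopless regular graph of degree $\alpha n$ whose weight matrix has $\max_{j\ge2}|\lambda_j|=o(1)$. Then $\sum_{j\ge2}\lambda_j=-1$ and $\sum_{j\ge2}\lambda_j^2=1/\alpha-1$, so $n\tau\to\exp(\frac32-\frac1{2\alpha})$. By Theorem~\ref{thm:rank}, $K_{n/2,n/2}$ beats this graph for large $n$ whenever $\alpha<1/(3-2\ln2)=0.619\ldots$ is fixed.

\subsection{Circulant Graphs vs Circulant Graphs}

Ranking highly is not the same as being a good response to a given opponent.

\begin{thm}\label{thm:circ}
Fix a sufficiently small $\alpha>0$, and let $d$ be even with $d/n\to\alpha$. Then
\[
\limsup_{n\to\infty}nf(CId,K_n)\le\frac e{\sqrt\alpha},\qquad \liminf_{n\to\infty}nf\big(CId,CI(2d)\big)\ge\frac1{20\alpha}.
\]
Hence, at $r=1$, the clique does not guarantee the mutants any fixed fraction of their best-response payoff.
\end{thm}

\begin{proof}
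The three weight matrices are diagonal in the Fourier basis. Index the nontrivial eigenvalues by $-n/2<j\le n/2$, $j\ne0$. Those of $CId$ are
\[
b_j=\frac1d\Big(\frac{\sin((d+1)\pi j/n)}{\sin(\pi j/n)}-1\Big).
\]
They satisfy $|b_j|\le n/(d|j|)$, and $b_j\to\sin(\pi\alpha j)/(\pi\alpha j)$ for fixed $j$. The same holds for $CI(2d)$ with $2d$ and $2\alpha$. So the graphs are admissible for some $\gamma=\gamma(\alpha)$. Let $a_j$ be the eigenvalues of the mutant graph, and put $\mu_j=(b_j-a_j)/(1-a_j)$. Theorem~\ref{thm:tree} gives
\begin{equation}\label{eq:prod}
\frac1{nf}\sim\int_0^1\prod_j(1-x\mu_j)\,dx .
\end{equation}

For the clique, $a_j=-1/(n-1)$. Then $|\mu_j|\le1$, $\sum\mu_j=0$ and $\sum\mu_j^2\le\sum b_j^2\le n/d$. Since $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, the product is at least $1/e$ for $x\le\sqrt{d/n}$. This proves the first bound.

For $CI(2d)$, let $\mu=\sum\mu_j$. The product is at most $e^{-x\mu}$, so the integral in \eqref{eq:prod} is at most $1/\mu$ if $\mu>0$. We have $\tr\Delta=0$. We also have $\tr(A\Delta)=0$, because $CId$ is a subgraph of $CI(2d)$. Using $1/(1-a)=1+a+a^2/(1-a)$, we get $\mu=\sum a_j^2\mu_j$. By dominated convergence,
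\[
\mu\to2\sum_{j\ge1}g(\pi\alpha j),\qquad\text{where}\quad g(t)=\frac{a^2(b-a)}{1-a},\quad b=\frac{\sin t}t,\quad a=b\cos t .
\]
On $(0,\pi]$ we have $0\le g\le1$. On $(0,\pi/4]$ we have $2/\pi\le a\le b^2$, so $(b-a)/(1-a)\ge b/(1+b)\ge1/3$ and $g\ge4/(3\pi^2)$. For $t\ge\pi$ we have $|a|\le1/(2t)<1/4$, so $|g|\le1/(2t^3)$. Comparing the sum with an integral, we find that as $\alpha\to0$,
\[
\alpha\lim_{n\to\infty}\mu\ \to\ \frac2\pi\int_0^\infty g\ \ge\ \frac2\pi\Big(\frac1{3\pi}-\frac1{4\pi^2}\Big)>\frac1{20}.\qedhere
\]
\end{proof}

\subsection{Digraphs vs Digraphs}

Let $n=8l$ and $V=\{\pm1\}^3\times\{1,\dots,l\}$. For $i\in\{1,2,3\}$, with subscripts modulo $3$, let $G_i$ have an edge from $u$ to $v$ exactly when $u_i=v_{i+1}$. These are isomorphic unweighted digraphs, with some loops, in which all in-degrees and out-degrees are $n/2$.

\begin{thm}\label{thm:rps}
For each $i$, we have $f(G_{i+1},G_i)/f(G_i,G_{i+1})\to e^{1/32}$. So for large $n$, $G_1$ beats $G_2$, $G_2$ beats $G_3$, and $G_3$ beats $G_1$.
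\end{thm}

\begin{proof}
Exchanging the two graphs replaces $s(x)$ by $-s(1-x)$. Hence, by Theorem~\ref{thm:main}, any two admissible graphs satisfy
\[
f(G_R,G_M)/f(G_M,G_R)\sim\exp\int_0^1s(x)\,dx .
\]
The vectors $\psi_i(u)=u_i/\sqrt n$ are orthonormal and orthogonal to $\one$. The weight matrix of $G_i$ is $J+\psi_i\psi_{i+1}^{\top}$, so $G_i$ is admissible with $\gamma=1/2$. By symmetry we may take $G_M=G_1$ and $G_R=G_2$. Then $P_x=J+(1-x)\psi_2\psi_1^{\top}+x\psi_3\psi_2^{\top}$. Write $C_{ij}=\ip{\psi_i}{C_x\psi_j}$. The equation $2C_x=2\Pi+P_xC_x+C_xP_x^{\top}$ gives, in turn,
\[
C_{11}=1,\quad C_{12}=\frac{1-x}2,\quad C_{22}=1+\frac{(1-x)^2}2,\quad C_{13}=\frac{x(1-x)}4,\quad C_{23}=\frac x2+\frac{3x(1-x)^2}8 .
\]
Thus $s(x)=C_{23}-C_{12}=x-\frac12+\frac38x(1-x)^2$, whose integral is $1/32$.
\end{proof}

\subsection{Nearby Graphs of Any Degree}

Our last result needs neither large degree nor expansion, but it compares only graphs with nearby weights.

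\begin{thm}\label{thm:vt}
Let $W$ be a connected undirected graph that is invariant under a transitive group of permutations of $V$. Let $N$ be a symmetric matrix with zero row sums, supported on the edges of $W$. For fixed $W$ and $N$, as $t\to0$,
\[
\ln\frac{f(W-tN,W+tN)}{f(W+tN,W-tN)}=\ln\frac{\tau(W+tN)}{\tau(W-tN)}+O(|t|^3).
\]
\end{thm}

\begin{proof}
Both logarithms are odd and analytic near $t=0$, so it suffices to compare first derivatives. Let $f(t)=f(W-tN,W+tN)$. Let $U_{uv}(t)$ be the expected total time for which $\xi_u\ne\xi_v$, starting from one uniformly placed mutant. The drift of $k$ is $2t$ times the sum of $N_{uv}$ over the unordered pairs with $\xi_u\ne\xi_v$. Therefore
\[
nf(t)-1=2t\sum_{\{u,v\}}N_{uv}U_{uv}(t).
\]
Put $L=I-W$. At $t=0$ the probabilities $p_{uv}=\Pr\{\xi_u\ne\xi_v\}$, for $u\ne v$, start at $2/n$ and obey $\dot p_{uv}=-(Lp+pL)_{uv}$. So $U=U(0)$ has zero diagonal and satisfies $(LU+UL)_{uv}=2/n$ for $u\ne v$. By the maximum principle, these conditions determine $U$.

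The pseudoinverse $\Gamma$ of $L$ has constant diagonal, by transitivity. Since $L\Gamma=\Pi$, the solution is $U_{uv}=\Gamma_{uu}-\Gamma_{uv}$. Hence $(\ln f)'(0)=\sum_{u,v}N_{uv}U_{uv}=-\tr(N\Gamma)$. By \eqref{eq:tau}, this is also the derivative of $\ln\tau(W+tN)$ at $0$.
\end{proof}

\section{Conclusions and Open Problems}

We determined the fixation probability of two isothermal expanders with weights at most $1/d\le n^{-1/2-\delta}$, for fitness $1+O(1/d)$. When these graphs are undirected, their tree weights rank them. When they are directed, there need be no ranking.

The formula does not hold for all regular graphs. For mutants on $CI4$ and residents on the cycle, it would give the limit $1-2/\sqrt5\approx0.106$, whereas \cite{TKCN} proves a lower bound of $0.11$ and observes about $0.16$. Still, two numerical comparisons, both outside our hypotheses, suggest that part of the picture extends.

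First, let the residents use two cliques joined by a perfect matching, and let the mutants use $K_n$. The formula would give $nf\to1/(e-2)\approx1.39$, and \cite{TKCN} reports $1.4$. Is it enough for the mutant graph alone to be an expander?

Second, the spanning tree constants of the square and triangular lattices \cite{SW} give a ratio of tree weights of about $0.957$ per node. The effective fitness reported in \cite{TKCN} for the square lattice invading the triangular one is about $0.95$. How accurate is the ratio law of Theorem~\ref{thm:rank} for degrees below $\sqrt n$, and in particular for vertex-transitive graphs of bounded degree?

\end{document}
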